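# Identification of Contractive Polynomial Systems under Discrete Process Noise: From Polynomial to Ackermannian Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Musavi, Guo, Dullerud and Li showed that stable, linearly parameterized systems with real-analytic features can be identified without active exploration when the disturbances are semi-continuous. They left open the case of discrete disturbances and the dependence on the dimension. We study both questions for fully observed, contractive polynomial systems in which each of the $n$ coordinates receives its own i.i.d. bounded disturbance. We consider only persistently excited systems, so least squares converges at rate $1/\sqrt T$ for every one of them. For two-valued disturbances, the minimax sample complexity at a small fixed accuracy is polynomial in $n$ for degree one and $2^{\Theta(n)}$ for degree two. For every higher degree it grows like the Ackermann function of $\Theta(n)$. For disturbances with $q\ge3$ values, these three regimes occur at degrees below $q$, equal to $q$, and at least $2q$. Thus, once semi-continuity is dropped, no estimator has a primitive recursive sample bound for cubic systems, even with identity noise covariance.

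## 1 Introduction

Process noise helps system identification. A stable linear system whose coordinates all receive independent noise can be learned from polynomially many samples, whether the noise is Gaussian or a sequence of random signs (Simchowitz et al., 2018).

Musavi et al. (2024) extended this principle to systems
$$x_{t+1}=\theta_*\phi(x_t,u_t)+w_t$$
with real-analytic features $\phi$. They established a block-martingale small-ball (BMSB) condition and deduced convergence rates for least-squares estimation (LSE) and set-membership estimation (SME). Their proof needs *semi-continuous* noise, whose law is not concentrated on a Lebesgue null set, and its constants are not explicit. They list discrete noise and dimension dependence as future work. The extended version (Musavi et al., 2026) retains both restrictions.

Discrete noise can make a system unidentifiable for a simple reason: the feature $x^3-x$ vanishes on $\{\pm1\}$. One might hope that such degeneracies are the only obstacle. Suppose that the system is strongly stable, that every coordinate is disturbed, and that the BMSB condition does hold. Is a reasonable number of samples then enough?

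**Contributions.** We show that the answer depends on the degree $d$ of the features and the number $q$ of values taken by each disturbance coordinate. For contractive, persistently excited systems with monomial features, we obtain the following minimax sample complexities at a small fixed accuracy.

| Two-valued noise | $q$-valued noise, $q\ge3$ | Sample complexity |
|---|---|---|
| $d=1$ | $d<q$ | at most polynomial in $n$ |
| $d=2$ | $d=q$ | $2^{\Theta(n)}$ |
| $d\ge3$ | $d\ge2q$ | between $\mathrm{Ack}(\lfloor cn\rfloor)$ and $\mathrm{Ack}(3n+C)$ |

For two-valued noise, this covers every degree. The main lower bound uses two systems whose parameters differ by a constant. Their trajectories coincide for an Ackermannian time under *every* disturbance sequence. The dictionary is the standard one, consisting of all nonconstant monomials up to the given degree.

The main difficulty is to keep a feature exactly zero while noise of constant size enters every coordinate. We do so with a cubic logic gate that no disturbance can trigger falsely. A separate argument shows that the full dictionary is eventually excited. The exponential upper bound shows that degree three cannot be lowered.

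**Related work.** The dimension-dependent lower bounds for identification that we know of are exponential. Tsiamis and Pappas (2021) prove such a bound for linear systems in which only a few coordinates are directly excited. The obstructions of Mania et al. (2022) and Musavi et al. (2026) use non-analytic features. Our examples are polynomial and have isotropic noise.

The closest mathematical result is the Ackermann-completeness of zeroness for polynomial automata (Benedikt et al., 2017). We borrow their idea of a register that becomes zero when a simulated counter machine makes an illegal move. Their registers are noiseless, and stability and excitation play no role. Our counter machine adapts the backward Ackermann computation of Schnoebelen (2010).

The Ackermannian upper bound uses chains of ideals, as in Novikov and Yakovenko (1999) and Benedikt et al. (2017), together with a quantitative Dickson lemma (see Figueira et al., 2011). The polynomial regime is routine and is included for comparison. Nowak and Van Veen (1994) give the corresponding condition on input levels for Volterra models, and Glazer and Mikulincer (2022) give related variance bounds.

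**Notation.** Components of a vector are written $x^i$, the all-ones vector is $\mathbf 1$, and $g^{(r)}$ is the $r$-fold iterate of $g$. The positive constants $c,C,\varepsilon_0,n_0$ depend only on the noise law and the degree. The Ackermann functions are
$$A_0(z)=z+1,\qquad A_{k+1}(z)=A_k^{(z+1)}(1),\qquad \mathrm{Ack}(m)=A_m(1).$$
The value $A_k(z)$ exceeds $z$ and is increasing in $k$ and $z$. The function $\mathrm{Ack}$ eventually exceeds every primitive recursive function.

## 2 Problem Formulation and Preliminaries

We observe one trajectory of
$$x_{t+1}=\theta_*\phi(x_t)+w_t,\qquad x_0=0,\tag{1}$$
where $x_t\in\mathbb R^n$, the features $\phi$ are known, and $\theta_*\in\mathbb R^{n\times n_\phi}$ is unknown. Inputs are discussed in Remark 1. Write $f=\theta_*\phi$, and let $\mathcal F_t$ be generated by $x_0,\dots,x_t$.

It is convenient to split the state into its *drift* $y_t=f(x_{t-1})$ and its disturbance $\omega_t=w_{t-1}$. Our features vanish at the origin, so for $t\ge1$,
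$$x_t=y_t+\omega_t,\qquad y_1=0,\qquad y_{t+1}=f(y_t+\omega_t).$$

### 2.1 Assumptions

**Assumption 1 (Monomial features).** The components of $\phi$ are distinct monomials with degrees between $1$ and $d$.

**Assumption 2 (Independent disturbances in every coordinate).** The variables $w_t^i$ are i.i.d. over $t$ and $i$. Their law $\nu$ is known and has mean zero. Its support $S\subset[-1,1]$ has $q\in\{2,3,\dots,\infty\}$ points.

For finite $q$, let $\nu_*$ be the smallest mass of a point of $S$, and put
$$\pi(\xi)=\prod_{s\in S}(\xi-s).$$

**Assumption 3 (Contraction).** For all $x,x'\in[-2,2]^n$, we have $\|f(x)-f(x')\|_\infty\le\frac12\|x-x'\|_\infty$.

It follows that $\|y_t\|_\infty\le1$ and $\|x_t\|_\infty\le2$. More generally, any initial state in this box and any disturbances in $[-1,1]^n$ give
$$\|x_t\|_\infty\le2^{-t}\|x_0\|_\infty+2\sup_j\|w_j\|_\infty.$$
The system is therefore locally input-to-state stable. Among the conditions on features, disturbances and stability in Theorem 1 of Musavi et al. (2024), only semi-continuity is missing. To exclude degenerate systems, we assume the conclusion of that theorem, with any block length.

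**Assumption 4 (BMSB).** There exist an integer $k\ge1$ and $s_\phi,p_\phi>0$, which may depend on the system, such that for all unit vectors $v$ and all $t\ge1$, almost surely,
$$\frac1k\sum_{j=1}^k\mathbb P\big(|v^\top\phi(x_{t+j})|\ge s_\phi\mid\mathcal F_t\big)\ge p_\phi .$$

Let $b=2^d\sqrt{n_\phi}$, which bounds $\|\phi(x_t)\|_2$, and let
$$\Lambda=n+\log(1/\delta)+2n_\phi\log\frac{10b}{p_\phi s_\phi}.$$
Under these assumptions, Theorem 2.4 of Simchowitz et al. (2018) applies. If $T\ge10k\Lambda/p_\phi^2$, then with probability at least $1-3\delta$ the LSE computed from $x_0,\dots,x_{T+1}$ satisfies
$$\|\hat\theta-\theta_*\|_2\le\frac{90}{p_\phi s_\phi}\sqrt{\frac\Lambda T}.\tag{2}$$
So every system considered here is identifiable at rate $1/\sqrt T$.

**Definition 1 (Sample complexity).** Fix $\nu$ and $d$. Let $N(n,\varepsilon)$ be the least $T$ with the following property. For every $\phi$ in Assumption 1, some estimator based on $x_0,\dots,x_T$, possibly randomized, satisfies
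$$\mathbb P(\|\hat\theta-\theta_*\|_2\le\varepsilon)\ge2/3$$
for all $\theta_*$ that obey Assumptions 3 and 4.

For finite $q$, our upper bounds use SME with the exact support:
$$\Theta_T=\{\theta:\ x_{t+1}-\theta\phi(x_t)\in S^n\text{ for all }0\le t<T\}.$$

## 3 Main Results

### 3.1 Polynomial Sample Complexity

**Theorem 1 (More noise levels than the degree).** Suppose that $d<q\le\infty$. Then Assumptions 1–3 imply Assumption 4 with $k=1$, $s_\phi=cn^{-d/2}$ and $p_\phi=cn^{-2d}$. Consequently, $N(n,\varepsilon)\le Cn^C/\varepsilon^2$ for $0<\varepsilon\le1$.

The proof is in Appendix A. The theorem covers uniform noise in every fixed degree, and four-valued noise for cubic systems.

### 3.2 Exponential Sample Complexity

**Theorem 2 (As many noise levels as the degree).** Suppose that $d=q<\infty$. For $n\ge n_0$ and $0\le\varepsilon\le\varepsilon_0$,
$$2^{cn}\le N(n,\varepsilon)\le2^{Cn}.$$

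*Proof Sketch.* A polynomial of degree $q$ can remain unexcited only while certain drift coordinates stay constant. The set of constant coordinates can shrink at most $n$ times. Excitation therefore travels along a chain of length at most $n+1$, and it survives each link with constant probability. A chain in which each link can fail gives the lower bound. See Appendix C. ∎

### 3.3 Ackermannian Sample Complexity

Set $d_2=3$, and $d_q=2q$ for $q\ge3$.

**Theorem 3 (Higher degrees).** Suppose that $q<\infty$ and $d\ge d_q$. For $n\ge n_0$ and $0\le\varepsilon\le\varepsilon_0$,
$$\mathrm{Ack}(\lfloor cn\rfloor)\le N(n,\varepsilon)\le\mathrm{Ack}(3n+C).$$
More precisely, let $\phi$ consist of all monomials of degrees $1,\dots,d_q$. There are parameters $\theta,\theta'$ that satisfy Assumptions 3 and 4 and have $\|\theta-\theta'\|_2>2\varepsilon_0$. For every disturbance sequence in $S^n$, their trajectories agree up to time $\mathrm{Ack}(\lfloor cn\rfloor)$.

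*Proof Sketch.* Some disturbance coordinates select the moves of a counter machine whose accepting runs are all extremely long. Each counter is stored in two coordinates, whose difference reveals whether it was read correctly. A token circulates through a loop of gates and is erased by any incorrect reading or illegal move.

An alarm coordinate $o$ acquires a nonzero drift only when the token survives an accepting run. Until then $\pi(x_t^o)=0$, so adding $\lambda\pi(x^o)x$ to the dynamics has no effect. After an alarm, this same term excites the entire dictionary. See Appendices D and E. ∎

For these systems, every valid BMSB block length is at least $\mathrm{Ack}(\lfloor cn\rfloor)$, because the feature combination $\pi(x^o)x^o$ vanishes for that long. Under uniform noise, the same systems have block length one and are learned from polynomially many samples, by Theorem 1.

**Remark 1 (Active exploration).** The trajectories agree for every sequence in $S^n$, so the lower bound persists if the learner chooses that sequence adaptively. In particular, it applies to the noiseless, fully actuated cubic system $x_{t+1}=\theta_*\phi(x_t)+u_t$ with inputs $u_t\in\{\pm1\}^n$.

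## 4 A Numerical Illustration

The lower bound is already enormous in moderate dimension. Take random signs as disturbances, and take $m=5$ in Appendix D. The construction uses 8 move coordinates, 16 register coordinates, 36 gates with 7 coordinates each, 50 delays and one alarm. This gives $n=327$.

The proof allows $\varepsilon_0=1/176$. Estimating a contractive cubic system with 327 states to this accuracy can therefore require more than $\mathrm{Ack}(5)$ samples. That number exceeds a tower of 65,535 twos.

## 5 Concluding Remarks

**Conclusion.** For polynomial features and i.i.d. noise coordinates, semi-continuity can be weakened to having more noise levels than the degree. With fewer levels, polynomial sample bounds fail for every estimator, even under contraction and persistent excitation. For two-valued noise, primitive recursive bounds fail exactly from degree three onward.

**Limitations.** The lower bounds are worst-case statements and use exact cancellations. They do not describe generic parameters. We make no claim that SME with a finite support is computationally efficient.

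**Future Work.** For $q\ge3$ and $q<d<2q$, our proofs only place the sample complexity between $2^{cn}$ and $\mathrm{Ack}(3n+C)$. The answer in this range may depend on the positions of the noise levels.

## References

- N. Alon. Combinatorial Nullstellensatz. *Combinatorics, Probability and Computing*, 1999.
- M. Benedikt, T. Duff, A. Sharad and J. Worrell. Polynomial automata: Zeroness and applications. *LICS*, 2017.
- D. Figueira, S. Figueira, S. Schmitz and Ph. Schnoebelen. Ackermannian and primitive-recursive bounds with Dickson's lemma. *LICS*, 2011.
- I. Glazer and D. Mikulincer. Anti-concentration of polynomials: Dimension-free covariance bounds and decay of Fourier coefficients. *Journal of Functional Analysis*, 2022.
- H. Mania, M. I. Jordan and B. Recht. Active learning for nonlinear system identification with guarantees. *JMLR*, 2022.
- N. Musavi, Z. Guo, G. Dullerud and Y. Li. Identification of analytic nonlinear dynamical systems with non-asymptotic guarantees. *NeurIPS*, 2024. arXiv:2411.00656.
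- N. Musavi, Z. Guo, G. Dullerud and Y. Li. Finite sample identification of analytic nonlinear systems. arXiv:2608.29908, 2026.
- D. Novikov and S. Yakovenko. Trajectories of polynomial vector fields and ascending chains of polynomial ideals. *Annales de l'Institut Fourier*, 1999.
- R. Nowak and B. Van Veen. Random and pseudorandom inputs for Volterra filter identification. *IEEE Transactions on Signal Processing*, 1994.
- Ph. Schnoebelen. Revisiting Ackermann-hardness for lossy counter machines and reset Petri nets. *MFCS*, 2010.
- M. Simchowitz, H. Mania, S. Tu, M. I. Jordan and B. Recht. Learning without mixing: Towards a sharp analysis of linear system identification. *COLT*, 2018.
- A. Tsiamis and G. J. Pappas. Linear systems can be hard to learn. arXiv:2104.01120, 2021.

# Appendix

## Roadmap

- Appendix A proves Theorem 1.
- Appendix B gives two lemmas for finitely supported noise.
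- Appendix C proves Theorem 2.
- Appendices D and E prove the lower and upper bounds of Theorem 3.

## A Proof of Theorem 1

Since $q>d$, there are orthonormal polynomials $P_0=1,P_1,\dots,P_d$ in $L^2(\nu)$ with $\deg P_j=j$. Fix a unit vector $v$ and a drift $y\in[-1,1]^n$, and expand
$$g(x):=v^\top\phi(x)=\sum_{|\alpha|\le d}c_\alpha\prod_iP_{\alpha_i}(x^i-y^i).$$
There are $M=\binom{n+d}d$ terms. Each product has at most $d$ nonconstant factors, so its vector of monomial coefficients has norm at most $C$. Hence $1\le C\sum_\alpha|c_\alpha|$, and
$$\mathbb E\,g(y+\omega)^2=\sum_\alpha c_\alpha^2\ge\frac1{C^2M}.$$
Since $g^2\le4^dM$ on $[-2,2]^n$, it follows that
$$\mathbb P\Big(g(y+\omega)^2\ge\frac1{2C^2M}\Big)\ge\frac1{2\cdot4^dC^2M^2}.$$
Taking $y=y_{t+1}$ gives the BMSB condition. The sample bound follows from (2). ∎

## B Two Lemmas for Finitely Supported Noise

From now on $q<\infty$. A state is *reachable* if it equals $x_t$ for some $t\ge1$ and some disturbances in $S^n$.

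**Lemma 1 (Reachability gives BMSB).** Suppose that Assumptions 1–3 hold and that $f(s_0\mathbf1)=0$ for some $s_0\in S$. If no $v^\top\phi$ with $v\ne0$ vanishes on all reachable states, then Assumption 4 holds.

*Proof.* Choose $n_\phi$ reachable states with linearly independent feature vectors. They are reached from drift $0$ by disturbance words of length at most $k_1$, say. By continuity, there are $\eta,s_\phi>0$ with the following property. When these words are applied from any drift of norm at most $\eta$, for each unit $v$ one of the resulting states has $|v^\top\phi|\ge s_\phi$.

We also have $\|f(y+s_0\mathbf1)\|_\infty\le\|y\|_\infty/2$. So a fixed number $k_0$ of disturbances $s_0\mathbf1$ brings any drift within $\eta$ of zero. Take $k=k_0+k_1$ and $p_\phi=\nu_*^{nk}/k$. ∎

**Lemma 2 (Exact recovery).** Suppose that for all $v\neq0$ and $t\ge1$,
$$\mathbb P\big(v^\top\phi(x_{t+j})\ne0\text{ for some }1\le j\le K\mid\mathcal F_t\big)\ge p.\tag{3}$$
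Then $\Theta_T=\{\theta_*\}$ with probability at least $2/3$ whenever $T\ge CKnn_\phi/p$.

*Proof.* Split time into blocks of length $K+1$. While the past regressors do not span $\mathbb R^{n_\phi}$, apply (3) to a vector orthogonal to them. Their rank increases in the next block with probability at least $p$. By Markov's inequality, it is full after $\lceil6n_\phi/p\rceil$ blocks with probability at least $5/6$.

A candidate $\theta$ is determined by its residuals at $n_\phi$ independent regressors. So at most $q^{nn_\phi}$ candidates then remain.

Fix a wrong candidate, and let $v^\top\ne0$ be row $i$ of $\theta_*-\theta$. Its $i$th residual is $w_t^i+v^\top\phi(x_t)$. If the second term is nonzero, the residual lies outside $S$ when $w_t^i$ is the appropriate endpoint of $S$. Each block therefore eliminates the candidate with conditional probability at least $p\nu_*$.

By a union bound, another $\lceil(nn_\phi\log q+\log6)/(p\nu_*)\rceil$ blocks eliminate all wrong candidates with probability at least $5/6$. ∎

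## C Proof of Theorem 2

We use the standard reduction of a polynomial on a grid (see Alon, 1999).

**Lemma 3.** Let $g$ have degree at most $q$. Let $c_i$ be its coefficient of $(x^i)^q$, and put $I(g)=\{i:c_i\ne0\}$.

(a) If $g$ vanishes on $y+S^n$, then $g=\sum_ic_i\pi(x^i-y^i)$. In that case, $g$ vanishes on $\tilde y+S^n$ if and only if $\tilde y^i=y^i$ for all $i\in I(g)$.

(b) Otherwise, $\mathbb P(g(y+\omega)\ne0)\ge\nu_*^q$.

*Proof.* The polynomial $R=g-\sum_ic_i\pi(x^i-y^i)$ agrees with $g$ on $y+S^n$ and has degree below $q$ in each variable. It vanishes on that grid only if $R=0$. Comparing the coefficients of $(x^i)^{q-1}$ in the representations at $y$ and $\tilde y$ completes (a).

For (b), choose a monomial of $R$ of largest total degree. It involves at most $q$ variables. Fixing the other variables leaves its coefficient unchanged. Hence some grid assignment of these at most $q$ variables makes $R$ nonzero. ∎

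### C.1 Upper bound

Condition on $\mathcal F_t$ and put $y=y_{t+1}$. The *depth* of a polynomial $g$ is the least $j\ge1$ for which $g(x_{t+j})\ne0$ is possible, or $\infty$ if there is none. Let $J_j$ be the set of $i$ such that $y_{t+1}^i=\dots=y_{t+j}^i$ for all future disturbances. For $\deg g\le q$, Lemma 3(a) gives
$$\operatorname{depth}(g)>j\iff g\text{ vanishes on }y+S^n\text{ and }I(g)\subset J_j.\tag{4}$$

Put $h_i=f^i-y^i$. Then $i\in J_{j+1}$ exactly when $h_i$ has depth greater than $j$. By (4), $J_{j+1}$ is a fixed function of $J_j$. The decreasing sequence $J_j$ is therefore constant from $j=n+1$ onward. So every finite depth is at most $n+1$.

We claim that if $\deg g\le q$ and $g$ has depth $j$, then
$$\mathbb P(g(x_{t+j})\ne0\mid\mathcal F_t)\ge\nu_*^{qj}.$$
For $j=1$ this is Lemma 3(b). For $j>1$, (4) provides an index $i\in I(g)$ in $J_{j-1}\setminus J_j$, so $h_i$ has depth $j-1$. By induction, $y^i_{t+j}\ne y^i$ with probability at least $\nu_*^{q(j-1)}$. On that event $g$ does not vanish on $y_{t+j}+S^n$, and Lemma 3(b) proves the claim.

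By Assumption 4, every $v^\top\phi$ with $v\ne0$ has finite depth. Thus (3) holds with $K=n+1$ and $p=\nu_*^{q(n+1)}$. Lemma 2 gives $N(n,0)\le2^{Cn}$.

### C.2 Lower bound

Use all monomials of degrees $1,\dots,q$. Form $m=\lfloor n/2\rfloor$ pairs of coordinates $(j,j')$, and put $g_j=\pi(x^j)-\pi(x^{j'})$. For $\lambda\in\{0,\kappa\}$, define
$$f^1=f^{1'}=\kappa(x^1-x^{1'})+\lambda g_m,\qquad f^{j+1}=f^{(j+1)'}=\kappa g_j\quad(1\le j<m).$$
If $n$ is odd, give the remaining coordinate the drift of pair $m$. Assumption 3 holds for a small $\kappa>0$ depending only on $\nu$. Also, $f$ vanishes at every multiple of $\mathbf1$.

**Step 1. Both systems satisfy Assumption 4.** The first pair can have nonzero drift at time $2$. If pair $j$ has drift $\eta\ne0$, then $\pi(\eta+\cdot)-\pi(\cdot)$ has degree $q-1\ge1$, so it is not constant on $S$. Pair $j+1$ can therefore have nonzero drift at the next time.

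Thus every coordinate attains a nonzero drift, while $y_1=0$. By Lemma 3(a), no nonzero polynomial of degree at most $q$ vanishes on all reachable states. Lemma 1 applies.

**Step 2. The systems are hard to distinguish.** The value $g_j(x_t)$ is zero if $y_t^j=0$ or $\omega_t^j=\omega_t^{j'}$. Hence $g_m(x_t)\ne0$ requires $t\ge m$ and
$$\omega^j_{t-m+j}\ne\omega^{j'}_{t-m+j}\qquad\text{for all }1\le j\le m.$$
This event has probability at most $(1-1/q)^m$.

Drive both systems with the same disturbances. This coupling shows that their laws up to time $T$ have total variation distance at most $T(1-1/q)^m$. Their parameters are at least $\kappa$ apart. An estimator with accuracy below $\kappa/2$ and success probability $2/3$ forces the total variation distance to be at least $1/3$. Therefore $T\ge\frac13(1-1/q)^{-m}$. ∎

## D Proof of the Lower Bound in Theorem 3

### D.1 A counter machine with only long accepting runs

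Fix $m\ge1$. A configuration is an integer vector $(a_0,\dots,a_m;z)$. There are $m+3$ moves, all affine:

- **start:** go to $(0,\dots,0;1)$.
- **pump:** go to $(0,\dots,0;z+1)$.
- **trade $0$:** increase $a_0$ by one and decrease $z$ by one.
- **trade $k$**, for $1\le k\le m$: increase $a_k$ by one, set $z=a_{k-1}-1$, and then reset $a_0,\dots,a_{k-1}$ to zero.

A run begins at $(0,\dots,0;1)$. It is *legal* if $z\notin\{0,-1\}$ in all its configurations. It is *accepting* if it is legal and ends with $a_m\ne0$.

**Lemma 4.** Every accepting run has at least $\mathrm{Ack}(m)$ configurations. There is an accepting run that does not use start.

*Proof.* By induction, a legal run has $a_k\ge0$ and $z\ge1$ throughout. Consider the potential
$$\Phi=A_m^{(a_m)}\circ\dots\circ A_0^{(a_0)}(z).$$
Start sets it to $1$, pump sets it to $z+1\le\Phi+1$, and trade $0$ preserves it. Trade $k$ replaces an inner value $A_{k-1}^{(a_{k-1})}(z')$, where $z'\ge1$, by
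$$A_k(a_{k-1}-1)=A_{k-1}^{(a_{k-1})}(1),$$
so it does not increase $\Phi$. The potential begins at $1$, and it is at least $A_m(1)$ upon acceptance. This proves the first assertion.

For the second, suppose that $a_0=\dots=a_{k-1}=0$ and that the last entry is $A_k(z)$, with $z\ge1$. We claim that legal trades can increase $a_k$ by one and change the last entry to $z$, with no other net change. For $k=0$, use trade $0$. For $k\ge1$, apply the claim for $k-1$ exactly $z+1$ times. This gives $a_{k-1}=z+1$ and last entry $1$, and trade $k$ then proves the claim.

Finally, pump up to $A_m(1)$ and apply the claim with $k=m$ and $z=1$. ∎

### D.2 Simulation with noise in every coordinate

**Lemma 5 (A late alarm).** Fix $s_0\in S$ and $m\ge1$. There are a dimension $n\le Cm$, a coordinate $o$, and polynomial maps $F=F_\gamma:\mathbb R^n\to\mathbb R^n$ with the following properties. They have degree at most $d_q$, their coefficients are $O(\gamma)$ as $\gamma\to0$, and $F(s_0\mathbf1)=0$. For all sufficiently small $\gamma>0$, the recursion
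$$y_1=0,\qquad y_{t+1}=F(y_t+\omega_t),\qquad\omega_t\in S^n,$$
satisfies:

(i) $y_t^o=0$ for all $t\le\mathrm{Ack}(m)$ and all disturbances;

(ii) $y_t^o\ne0$ for some $t$ and some disturbances.

*Proof.* If $q=2$, we may assume that $S=\{\pm1\}$ and $s_0=1$. Indeed, a solution $\tilde F$ for this case gives the solution $F(x)=h\tilde F((x-a\mathbf1)/h)$ for $S=\{a\pm h\}$ and $s_0=a+h$.

Call a polynomial a *signal* if it has degree at most $d_q$, vanishes at $s_0\mathbf1$, and has coefficients that stay bounded as $\gamma\to0$. Every component of $F$ will be $\gamma$ times a signal. Hence $\sup_t\|y_t\|_\infty=O(\gamma)$, uniformly over the disturbances. We take $\gamma$ small enough that this supremum is below $1/2$ and below the smallest gap in $S$.

Extend the recursion to $t\le0$ by $y_t=0$ and $\omega_t=s_0\mathbf1$. For a polynomial $\alpha$, write $\alpha_t=\alpha(y_t+\omega_t)$. All signals vanish at times $t\le0$.

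**Step 1. Delays.** Given a signal $\alpha$, add a coordinate $i$ with $F^i=\gamma\alpha$, and define the signal $D\alpha=\pi(x^i)$. Since drifts are smaller than the gaps in $S$,
$$(D\alpha)_{t+1}\ne0\iff\alpha_t\ne0.$$

**Step 2. Gates.** Given signals $\alpha,\beta$, we add at most seven coordinates and define a signal $\alpha\wedge\beta$ that depends only on them. It will satisfy
$$(\alpha\wedge\beta)_{t+3}\ne0\ \Longrightarrow\ \alpha_t\ne0\text{ and }\beta_t\ne0\tag{5}$$
for all disturbances. The converse will hold when the gate is *open*, meaning that its coordinates receive suitable fixed disturbances at all positive times.

For $q\ge3$, take $\alpha\wedge\beta=(D^3\alpha)(D^3\beta)$. This has degree $2q$ and is always open.

For $q=2$, denote the new state variables by $\xi_1,\dots,\xi_7$ and their components of $F$ by $F_1,\dots,F_7$. With $\Delta_{ij}=(\xi_i-\xi_j)/2$ and $\Sigma_{ij}=(\xi_i+\xi_j)/2$, set
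$$\begin{aligned}
&F_1=\gamma\alpha,\qquad F_2=\gamma\beta,\\
&F_3=F_4=\gamma(\xi_1\xi_2-1),\qquad F_5=\gamma^2(\xi_1-\xi_2)^2,\\
&F_6=F_7=\gamma\,\Delta_{34}\,(\Delta_{34}+\Sigma_{34}^2-\xi_5),\\
&\alpha\wedge\beta=\Delta_{67}\,\Sigma_{67}\,(\Sigma_{67}-2\gamma).
\end{aligned}$$
All these polynomials have degree at most three and vanish at $\mathbf1$.

Write $\xi_j=\eta_j+\sigma_j$ as drift plus disturbance. We evaluate this at time $t+1$ for $j=1,2$, at time $t+2$ for $j=3,4,5$, and at time $t+3$ for $j=6,7$. Then
$$U:=\eta_3^2-\eta_5=\gamma^2\big[(\xi_1\xi_2-1)^2-(\xi_1-\xi_2)^2\big]=\gamma^2(\xi_1^2-1)(\xi_2^2-1).$$
As in Step 1, $U\ne0$ exactly when $\alpha_t\beta_t\ne0$. Also $|U|<1$.

For a pair with a common drift, either $\Delta=0$, or $\Delta=\pm1$ and $\Sigma$ equals that drift. If $\Delta_{67}=0$, the output is zero. If $\Delta_{34}=0$, then $\eta_6=0$ and the output is again zero. In the remaining case,
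$$\eta_6=\gamma\big(1+\Delta_{34}(U-\sigma_5)\big),$$
and the output equals
$$\pm\eta_6(\eta_6-2\gamma)=\pm\gamma^2\big((U-\sigma_5)^2-1\big)=\pm\gamma^2U(U-2\sigma_5).$$
This is nonzero exactly when $U\ne0$, which proves (5). The gate is open when each of the pairs $(3,4)$ and $(6,7)$ receives opposite signs.

**Step 3. Moves and registers.** Fix $s_1\in S\setminus\{s_0\}$. Let $\chi$ be the polynomial of degree $q-1$ that equals $1$ at $s_1$ and $0$ on the rest of $S$. For each move $\mu$, add a coordinate $x^\mu$ with zero drift. Put
$$b^\mu=\chi(x^\mu),\qquad B=\sum_\mu b^\mu.$$
These are signals, and $b^\mu_t\in\{0,1\}$. We say that $\mu$ is *selected* at time $t$ if $b_t^\mu=1$.

Represent a configuration by $(e,a_0,\dots,a_m,z)$ with $e=1$. Each move $\mu$ then acts by a matrix $L_\mu$, and the initial configuration is $\zeta_{\rm in}=(1,0,\dots,0,1)$. For each of the $m+3$ entries, add a pair of coordinates $(j,j')$ with a common drift. Let $\zeta_t$ be the vector of these drifts. Define the readings $\rho^j=x^j-\max S$, and give the pairs the drift map
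$$\gamma\Big(b^{\rm start}\zeta_{\rm in}+\sum_{\mu\ne\rm start}b^\mu L_\mu\rho\Big).$$

The *guards* are the products of $B$ with each of the following polynomials:

- $B-i$, for $2\le i\le m+3$;
- $x^j-x^{j'}-\delta$, for each register pair and each $\delta\in S-S$ other than $\max S-\min S$;
- $\rho^z$ and $\rho^z+\rho^e$.

There are at most $Cm$ guards, and each is a signal of degree at most $2q-2$. Call a time *clean* if all guards are nonzero. Clean times are positive.

At a clean time, exactly one move is selected. Every register pair receives the disturbances $(\max S,\min S)$, so $\rho_t=\zeta_t$. The last two guards enforce legality. We obtain the following statement.

> **(R)** If start is selected at $t_0$ and the times $t_0,\dots,t_1$ are clean, then $\zeta_{t_0+1},\dots,\zeta_{t_1}$ are positive multiples of the configurations of a legal run.

**Step 4. The token and the alarm.** Repeat guards until their number is the next power of two, $2^r$. Combine them in a complete binary tree of gates with output $V$. Then $V_{t+3r}\ne0$ implies that $t$ is clean. Put
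$$W=(V\wedge DV)\wedge(V\wedge D^2V),\qquad\ell=3r+8.$$
Then $W_{t+\ell}\ne0$ implies that $t,t+1,t+2$ are clean.

Define the token $H$ and the drift of the alarm by
$$H=(H+D^\ell b^{\rm start})\wedge W,\qquad F^o=\gamma\big(H\wedge D^{\ell+1}(B\rho^{a_m})\big).$$
The definition of $H$ is not circular, because a gate's output is a fixed polynomial in its own coordinates. The total dimension is at most $Cm$. By (5),
$$H_{t+\ell+3}\ne0\ \Longrightarrow\ t,t+1,t+2\text{ are clean, and }\big(H_{t+\ell}\ne0\text{ or }b_t^{\rm start}=1\big),\tag{6}$$
$$y^o_{t+\ell+7}\ne0\ \Longrightarrow\ H_{t+\ell+3}\ne0\text{ and }\rho^{a_m}_{t+2}\ne0.\tag{7}$$

**Step 5. Proof of (i).** Suppose that $y^o_{t+\ell+7}\ne0$. Apply (7), and then apply (6) repeatedly. Since clean times are positive, we reach a time $1\le t_0\le t$ at which start is selected, with $t_0,\dots,t+2$ all clean.

By (R) and (7), we obtain an accepting run with at most $t+1$ configurations. Lemma 4 gives $t+1\ge\mathrm{Ack}(m)$, which proves (i).

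**Step 6. Proof of (ii).** Open all gates, and always give each register pair the disturbances $(\max S,\min S)$. Select exactly one move at each positive time: start at times $1,\dots,i$, then the moves of the accepting run in Lemma 4, and then pump.

Choose $i\in\{2,3,4\}$ so that the accepting configuration is stored at a time $t+2$ with $t\equiv2\pmod3$. All times $2,\dots,t+2$ are clean.

By (6), $H_{2+\ell}=0$, since time $-1$ is not clean. Consider $j=2,5,\dots,t$ in turn. At time $j+\ell$, the signal $W$ is nonzero, and exactly one summand of $H+D^\ell b^{\rm start}$ is nonzero. It is the second summand for $j=2$ and the first afterwards. Hence $H_{j+\ell+3}\ne0$. Both inputs of the last gate are therefore nonzero at time $t+\ell+3$, so $y^o_{t+\ell+7}\ne0$. ∎

### D.3 Two indistinguishable, persistently excited systems

Given $n\ge n_0$, apply Lemma 5 with $m=\lfloor cn\rfloor$, choosing $s_0=0$ if $0\in S$. Add coordinates with zero drift to reach dimension $n$. Put $u=0$ if $0\in S$, and $u=-F(0)/\pi(0)$ otherwise. Define
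$$f_\lambda(x)=F(x)+\pi(x^o)(u+\lambda x).$$
This map has degree at most $d_q$, and $f_\lambda(0)=f_\lambda(s_0\mathbf1)=0$. In particular, $f_\lambda=\theta_\lambda\phi$ for the dictionary in Theorem 3.

**Step 1. Contraction.** On $[-2,2]^n$, the map $x\mapsto\pi(x^o)x$ has Lipschitz constant at most $L=\max_{[-2,2]}(|\pi|+2|\pi'|)$ in the sup norm. Put $\lambda_0=1/(4L)$, which does not depend on $n$. The remaining terms have coefficients $O(\gamma)$. For small $\gamma$, Assumption 3 therefore holds for all $\lambda\in[0,\lambda_0]$.

**Step 2. Indistinguishability.** Whenever $y_t^o=0$, we have $\pi(x_t^o)=0$. So $f_\lambda$ and $F$ generate the same drifts up to and including the first time at which $y_t^o\ne0$. By Lemma 5(i), the states $x_0,\dots,x_{\mathrm{Ack}(m)}$ do not depend on $\lambda$.

**Step 3. Excitation of the full dictionary.** Follow the disturbances in Lemma 5(ii), and let $y$ be the first drift with $y^o\ne0$. It does not depend on $\lambda$. For every $\omega\in S^n$, all states in
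$$\lambda P(\omega)+Q(\omega)+S^n\tag{8}$$
are reachable, where
$$P(\omega)=\pi(y^o+\omega^o)(y+\omega),\qquad Q(\omega)=F(y+\omega)+\pi(y^o+\omega^o)u.$$

Let $\psi(\xi)=\xi\pi(\xi)$. For $s\ne s'$, the polynomial $\psi(\cdot+s)-\psi(\cdot+s')$ is nonzero, so it has no roots in a punctured neighborhood of $0$. Since $0<|y^o|=O(\gamma)$, the $q$ numbers $\psi(y^o+s)$, $s\in S$, are distinct for small $\gamma$. The numbers $\pi(y^o+s)$ are also nonzero. Fix such a $\gamma$.

Call $\lambda\in\mathbb R$ *bad* if some nonzero polynomial $g_\lambda$ of degree at most $d_q$ vanishes on all the sets (8). This is a rank condition on a matrix whose entries are polynomials in $\lambda$. So either finitely many $\lambda$ are bad, or all are.

Suppose that all are bad. Let $h_\lambda$ be $g_\lambda(\lambda\,\cdot)$, scaled to have a coefficient vector of norm one. It vanishes on the grids
$$P(\omega)+\lambda^{-1}\big(Q(\omega)+S^n\big).$$
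Along some sequence $\lambda\to\infty$, the polynomials $h_\lambda$ converge to a nonzero polynomial $h$ of degree at most $d_q$. Taking limits of mixed divided differences on these shrinking grids gives
$$\partial^\alpha h(P(\omega))=0\qquad\text{for all }\omega\in S^n,\ \alpha\in\{0,\dots,q-1\}^n.$$

Fix $\omega^o=s$ and $0\le j<q$. The points $P(\omega)$ form a product grid, with $q$ nodes on each axis, in the hyperplane $x^o=\psi(y^o+s)$. The restriction of $\partial_o^jh$ to this hyperplane has degree at most $d_q<q^2$. Its Hermite data of multiplicity $q$ in each variable vanish on the grid. By uniqueness of tensor-product Hermite interpolation, the restriction is zero.

It follows that $h$ is divisible by
$$\prod_{s\in S}\big(x^o-\psi(y^o+s)\big)^q,$$
which has degree $q^2>d_q$. This is a contradiction. Hence only finitely many $\lambda$ are bad, and Lemma 1 gives Assumption 4 for every other $\lambda\in[0,\lambda_0]$.

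**Step 4. Conclusion.** Choose two such values with $|\lambda-\lambda'|>\lambda_0/2$. In row $o$, the coefficients of $(x^o)^{q+1}$ differ by $|\lambda-\lambda'|$. So $\|\theta_\lambda-\theta_{\lambda'}\|_2>2\varepsilon_0$ with $\varepsilon_0=\lambda_0/4$.

For $T\le\mathrm{Ack}(m)$, the observations have the same law under both parameters. Any estimator is therefore $\varepsilon_0$-accurate with probability at most $1/2$ under one of them. ∎

## E Proof of the Upper Bound in Theorem 3

The argument applies to every $d\ge2$. Fix $g=v^\top\phi$ with $v\ne0$, and write $f_\omega=f+\omega$.

**Step 1. A chain of ideals.** Put $I_0=\{0\}$. Let $I_k\subset\mathbb R[x]$ be the ideal generated by
$$g\circ f_{\omega_j}\circ\dots\circ f_{\omega_1},\qquad1\le j\le k,\quad\omega_1,\dots,\omega_j\in S^n.$$
These generators have degree at most $d^{k+1}$. By Hilbert's basis theorem, there is a first $K$ with $I_{K+1}=I_K$. The ideal $I_{k+1}$ is generated by $I_1$ and the polynomials $h\circ f_\omega$ with $h\in I_k$. So the chain is constant from $K$ onward.

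If all generators of $I_K$ vanished at a reachable state, then $g$ would vanish along every continuation from that state. Assumption 4 excludes this. Hence (3) holds for this $v$ with $p=\nu_*^{nK}$. It remains to bound $K$ independently of $v$ and $\theta_*$.

Fix a graded monomial order. For $1\le k\le K$, choose an element of $I_k\setminus I_{k-1}$ with the smallest leading monomial, and let $\alpha_k\in\mathbb N^n$ be its exponent. Then $|\alpha_k|\le d^{k+1}$. For $j<k$, the componentwise inequality $\alpha_k\ge\alpha_j$ is impossible, since we could then cancel the leading term using an element of $I_j$.

**Step 2. The length of the chain.** A *flat* is a subset of $\mathbb N^n$ obtained by fixing some coordinates. Its dimension is the number of free coordinates. At stage $k$, we maintain a list of flats covering
$$\{\alpha:\ \alpha\not\ge\alpha_j\text{ for all }j\le k\}.$$
At stage $0$, the list consists of $\mathbb N^n$. At stage $k$, choose a listed flat that contains $\alpha_k$. Replace it by all flats obtained by fixing one of its free coordinates $i$ to a value below $\alpha_k^i$.

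This replaces one flat by at most $d^{k+1}$ flats of dimension one less. In particular, the list at stage $k$ has fewer than $d^{k+2}$ members.

Define
$$G_0(k)=k+1,\qquad G_{j+1}(k)=G_j^{(d^{k+2})}(k).$$
We claim that if $G_j(k)\le K$, then a flat of dimension at least $j$ is replaced at some stage in $(k,G_j(k)]$. This is clear for $j=0$.

Suppose that no flat of dimension at least $j+1$ is replaced in $(k,G_{j+1}(k)]$. Then no flat of dimension $j$ is created in that interval. By induction, at least $d^{k+2}$ such flats are removed, which is more than were present. This proves the claim. Taking $j=n+1$ gives $K<G_{n+1}(0)$.

**Step 3. Comparison with the Ackermann function.** We use the standard inequalities
$$A_i^{(r)}(k)\le A_{i+1}(k+r),\qquad A_i(A_{i+1}(k))\le A_{i+2}(k).$$
Every primitive recursive function of one variable is bounded by some $A_i$. So we may choose $i_0$, depending only on $\nu$ and $d$, such that $k+d^{k+2}\le A_{i_0}(k)$ for all $k$.

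If $G_j\le A_i$ with $i\ge i_0$, then
$$G_{j+1}(k)\le A_{i+1}(k+d^{k+2})\le A_{i+1}(A_{i+2}(k))\le A_{i+3}(k).$$
Hence $K\le\bar K:=\mathrm{Ack}(3n+i_0+3)$, and (3) holds for all $v$ with $\bar K$ and $p=\nu_*^{n\bar K}$. Lemma 2 gives
$$N(n,0)\le C\bar K\,n^{d+1}\nu_*^{-n\bar K}.$$
Since $n\le\bar K$, the right side is bounded by a fixed primitive recursive function of $\bar K$. We may take $i_0$ large enough that $A_{i_0}$ also bounds this function. Therefore
$$N(n,\varepsilon)\le N(n,0)\le A_{i_0}(\bar K)\le\mathrm{Ack}(3n+i_0+4).\qquad∎$$
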